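# Elementary derivation of the sample complexity of overlapping tomography of readout noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-talk in the readout of an $N$-qubit device is described locally by its $k$-qubit reduced POVMs. Tuziemski et al. showed that Quantum Detector Overlapping Tomography estimates the matrix elements of all of them within $\epsilon$ from $O(k6^k\log N/\epsilon^2)$ circuits. Here we derive this result in a few lines from the inequality $e^u\le1+u+u^2$, valid for $|u|\le 1$. The same lemma gives their bound $O(k12^k\log N/\epsilon^2)$ for the operational distance. Neither proof uses Choi states, covering nets, or any tail bound other than Markov's inequality. The remaining rate stated in that work, for the average-case distance, is false in general. We prove a corrected bound and show that its growth $10^k$ with the locality is optimal for this protocol.

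## I. Introduction

Measurement is among the noisiest operations of near-term quantum computers, and the errors on different qubits can be correlated. Full tomography of a large detector is out of reach, so one characterizes small groups of qubits instead. For quantum states this can be done for all groups in parallel, by overlapping tomography [2] or classical shadows [3]. Shadow methods extend to channels [4, 5].

For detectors, Tuziemski et al. [1] introduced Quantum Detector Overlapping Tomography (QDOT) and analyzed it together with its diagonal variant (DDOT). Their main result, Theorem 1 of [1], bounds the number of circuits needed to estimate all reduced matrix elements. Its proof conditions on the inputs, applies Hoeffding's inequality to a random number of samples, and then averages over that number. Their Theorem 2, on reconstruction of the reduced POVMs, is treated separately, through Choi states and the matrix concentration bounds of [6].

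The simplest previous route to such reconstruction bounds that we know is due to Zambrano, Ramos-Calderer and Kueng [7]. They consider a single detector, but a union bound transfers their results to QDOT. For the operational distance they compute range and variance parameters, invoke Bernstein's inequality, and pass to the operator norm using the size and approximation property of a covering net.

In this work we obtain the bounds for matrix elements and for the operational distance from one short lemma. It controls any combination of the observed frequencies whose coefficient vector, indexed by the inputs, has length at most one. Coordinate vectors give the main theorem. Every quantum state also corresponds to such a vector, and testing on one random state gives the operational bound.

### 1. Basic definitions

A POVM $\mathsf M=\{M_x\}$ is a family of positive semidefinite operators with sum $I$. On a state $\rho$ it returns $x$ with probability $\operatorname{tr}(M_x\rho)$. The detector is an arbitrary POVM on $N\ge2$ qubits with outcomes in $\{0,1\}^N$.

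We fix a locality $1\le k\le N$, an accuracy $0<\epsilon\le1$ and a failure probability $0<\delta<1$, and write
$$d=2^k,\qquad L=\ln\Big[\tbinom Nk\big/\delta\Big]\le k\ln N+\ln(1/\delta).$$
Constants in $O(\cdot)$ depend only on $\delta$.

## II. Results

### A. Reduced measurements and the protocol

For a set $A$ of $k$ qubits with complement $\bar A$, the reduced POVM $\mathsf M^A$ and its matrix elements are defined as in [1]:
$$M^A_x=\frac1{2^{N-k}}\sum_{x_{\bar A}}\operatorname{tr}_{\bar A}M_{x\,x_{\bar A}},\qquad M^A_{x,y}=\langle y|M^A_x|y\rangle .$$
Here $x\in\{0,1\}^k$, and $|y\rangle$ ranges over the inputs that the protocol can prepare on $A$.

A QDOT circuit prepares each qubit independently in a uniformly random one of the six Pauli eigenstates and measures once. A DDOT circuit uses only $|0\rangle$ and $|1\rangle$. The number of possible inputs on $A$ is therefore
$$m=6^k\ \ \text{(QDOT)},\qquad m=2^k\ \ \text{(DDOT)}.$$
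The experiment consists of $n$ independent circuits, with inputs $y^i$ and outcomes $x^i$. All our estimators are functions of the rescaled histograms
$$F^A_{x,y}=\frac mn\,\#\{i:\ x^i_A=x,\ y^i_A=y\}.$$

### B. Sample complexity of overlapping tomography of measurements

**Theorem 1.** *Suppose that*
$$n\ge\frac{4m}{\epsilon^2}\big[\ln(2dm)+L\big].$$
*Then, with probability at least $1-\delta$, we have $|F^A_{x,y}-M^A_{x,y}|<\epsilon$ for all $A$, $x$ and $y$ simultaneously. In particular, $O(k6^k\log N/\epsilon^2)$ circuits suffice for QDOT and $O(k2^k\log N/\epsilon^2)$ for DDOT.*

This is Theorem 1 of [1]. The next theorem concerns the reduced POVMs as a whole, in the distances recalled in Sec. IV.

**Theorem 2.** *From QDOT data one can compute POVMs $\tilde{\mathsf M}^A$ which, with probability at least $1-\delta$, are within $\epsilon$ of $\mathsf M^A$ for all $A$ simultaneously*

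*(a) in the operational distance, if $\ n\ge16\cdot6^k\,(2^k\ln8+L)/\epsilon^2$;*

*(b) in the average-case distance, if $\ n\ge3(5^k+1)(2^k+L)/\epsilon^2$.*

Part (a) implies the rate $O(k12^k\log N/\epsilon^2)$ stated in [1]. Up to constants it also follows from [7, Theorem 2]. Part (b) sharpens the rate $O(10^kL/\epsilon^2)$ that follows from [7, Theorem 3]. Both theorems are proved in Appendix A.

### C. The rate in the average-case distance

For the average-case distance, Theorem 2 of [1] states the rate $O(k6^k\sqrt{2^k+1}\,\log N/\epsilon^2)$. We do not prove this clause in general, because it is contradicted by the following lower bound, proved in Appendix B.

**Proposition 1.** *Let $\epsilon\le3^{-k}/64$ and $n\le2^{-17}\,10^k/\epsilon^2$, and fix $A$. For every estimator of $\mathsf M^A$ based on $n$ QDOT circuits, there is a detector on which its average-case error exceeds $\epsilon$ with probability at least $1/3$.*

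Since $6\sqrt2<10$, the stated rate fails, for example, when $N=2k$ and $k\to\infty$. More precisely, fix $\delta<1/3$. By Theorem 2(b) and Proposition 1, that rate holds uniformly in $\epsilon$ on a set of pairs $(k,N)$ if and only if
$$\big(10/(6\sqrt2)\big)^k=O(k\log N)$$
on that set. Theorem 2(b) therefore recovers it on every such set where it is true.

In the derivation in [1], the factor converting Hilbert–Schmidt error into average-case error enters the number of circuits without being squared. The same happens for the operational distance, but there the stated rate is correct, by Theorem 2(a).

## III. Discussion

Three choices make the proofs short.

1. The counts are divided by a fixed number. Inputs and outcomes are then averaged in a single step, which replaces the conditioning, Hoeffding's inequality and second averaging of [1].
2. States are expanded in the inputs with coefficient vectors of length at most one. This one condition bounds both the range and the variance of a sample. An arbitrary entangled state is thus handled by the lemma already proved for a single input.
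3. The worst-case error is detected by one random state, with a probability computed in one line. This replaces the net of [7] and the matrix concentration used in [1, 6].

The ingredients have known precedents. Lemma 1 below is an instance of the classical exponential-moment method of Bernstein and Chernoff. The linear estimator in Theorem 2 is the usual least-squares or shadow estimator [3, 7, 8]. The reduction to scalar tests indexed by a sign vector and a state appears in [7], as does the variance $6^k$ of these tests. Detecting an extreme eigenvalue with a random vector is an old idea in numerical analysis [9], and averaging in place of a net underlies the PAC-Bayesian method of Catoni and coauthors (see [10]). The proof of Theorem 2(b) adapts Yu's argument for states [11]. Proposition 1 uses Assouad's method [14], and related Pauli perturbations give lower bounds for state tomography in [12].

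We have not optimized numerical constants. For small $\epsilon$, the leading constant in Theorem 1 is about eight times the one in the appendix of [1]. On the other hand, the same argument lowers the base $6$ in that theorem to $4$ (Remark 2).

## IV. Methods

### 1. Distances between measurements

Let $\mathsf K,\mathsf K'$ be $d$-tuples of Hermitian operators on $\mathbb C^d$. Put $\Delta_x=K_x-K'_x$ and $\Delta_f=\sum_xf_x\Delta_x$. The operational (worst-case) distance is
$$\operatorname{dist}_{WC}(\mathsf K,\mathsf K')=\frac12\max_\rho\sum_x|\operatorname{tr}(\rho\Delta_x)|=\frac12\max_{f\in\{\pm1\}^d}\lambda_{\max}(\Delta_f),\tag{1}$$
where $\rho$ ranges over states. The second form follows by writing $|a|=\max(a,-a)$ and exchanging the maxima. The average-case distance [15] is
$$\operatorname{dist}_{AV}(\mathsf K,\mathsf K')=\frac1{2d}\sum_x\sqrt{\operatorname{tr}\Delta_x^2+(\operatorname{tr}\Delta_x)^2}.\tag{2}$$

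Both are norms of the difference. Hence, if $\tilde{\mathsf M}$ is a POVM nearest to a tuple $\hat{\mathsf M}$, the triangle inequality gives, for every POVM $\mathsf M$,
$$\operatorname{dist}(\tilde{\mathsf M},\mathsf M)\le2\operatorname{dist}(\hat{\mathsf M},\mathsf M).\tag{3}$$

### 2. Standard inequalities for the average-case results

The following facts are not used for Theorem 1 or Theorem 2(a).

*Bounded differences* [13]. Let $g$ be a function of $n$ independent random variables that changes by at most $b$ when one of them is changed. Then $\Pr[g\ge\mathbb Eg+s]\le e^{-2s^2/(nb^2)}$ for $s>0$.

*Two-point testing* [14, Ch. 2]. Let $\chi^2(p,q)=\sum_j(p_j-q_j)^2/q_j$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt{n\chi^2(p,q)/2}.$$
Any test between two equally likely distributions errs with probability at least $(1-\mathrm{TV})/2$.

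## Appendix A: Details of the sample complexity bounds

Section A 1 contains the whole proof of Theorem 1. Sections A 2 and A 3 prove the two parts of Theorem 2. We fix $A$ and drop it from superscripts.

### 1. Sample complexity of matrix elements

In both protocols the input on $\bar A$ is independent of the input on $A$ and averages to the maximally mixed state. By the Born rule,
$$\Pr[x^i_A=x,\ y^i_A=y]=M_{x,y}/m.\tag{A1}$$

**Lemma 1.** *Let $f\in[-1,1]^d$, let $c\in\mathbb R^m$ satisfy $\sum_yc_y^2\le1$, and put*
$$T(f,c)=\sum_{x,y}f_xc_y\,(F_{x,y}-M_{x,y}).$$
*Then $\Pr[T(f,c)\ge t]\le e^{-nt^2/(4m)}$ for $0<t\le1$.*

*Proof.* The variables $Z_i=f_{x_A^i}c_{y_A^i}$ are independent and identically distributed, with mean $\mu$, say. They satisfy $|Z_i|\le1$, and $\mathbb EZ_i^2\le1/m$ because $y^i_A$ is uniform. By (A1), $T=\frac mn\sum_i(Z_i-\mu)$. Take $\lambda=t/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
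$$\mathbb Ee^{\lambda Z_i}\le1+\lambda\mu+\lambda^2/m\le e^{\lambda\mu+\lambda^2/m}.$$
Markov's inequality for $e^{\lambda\sum_i(Z_i-\mu)}$ gives $\Pr[T\ge t]\le e^{n(\lambda^2-\lambda t)/m}=e^{-nt^2/(4m)}$. ∎

*Proof of Theorem 1.* For coordinate vectors, $T(\pm e_x,e_y)=\pm(F_{x,y}-M_{x,y})$. There are $2dm\binom Nk$ choices of the sign, $x$, $y$ and $A$. The failure probability is therefore at most $2dm\binom Nk e^{-n\epsilon^2/(4m)}\le\delta$. ∎

*Remark 1.* Theorem 1 also holds for the estimator in Algorithm 1 of [1], namely $R=F_{x,y}/\sum_{x'}F_{x',y}$, with $0/0=0$. Write $p=M_{x,y}$. If $R\ge p+\epsilon$, then $f_{x'}=\delta_{xx'}-p-\epsilon$ lies in $[-1,1]$ and $T(f,e_y)\ge\epsilon$. If $R\le p-\epsilon$, the same is true of $f_{x'}=p-\epsilon-\delta_{xx'}$. The union bound is unchanged.

### 2. Sample complexity of reconstruction in the operational distance

From now on $m=6^k$. Define
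$$D_y=\bigotimes_{j=1}^k\Big(|y_j\rangle\langle y_j|-\frac I3\Big),\qquad\hat M_x=\sum_yF_{x,y}D_y,\qquad\Delta_x=\hat M_x-M_x.$$
The output $\tilde{\mathsf M}$ is a POVM nearest to $\hat{\mathsf M}$ in the distance under consideration.

**Lemma 2.** *For a Hermitian operator $B$ on $k$ qubits, the numbers $c_y(B)=\operatorname{tr}(BD_y)$ satisfy*
$$B=\sum_yc_y(B)\,|y\rangle\langle y|,\qquad\sum_yc_y(B)^2\le\operatorname{tr}B^2.$$

*Proof.* On one qubit, list the inputs as the $\pm1$ eigenstates of $X$, $Y$ and $Z$. Then
$$c(I)=\tfrac13(1,1,1,1,1,1),\qquad c(X)=(1,-1,0,0,0,0),$$
$$c(Y)=(0,0,1,-1,0,0),\qquad c(Z)=(0,0,0,0,1,-1).$$
These vectors satisfy the first identity, are orthogonal, and have squared length at most $2$. By taking tensor products, the same holds for $k$-qubit Pauli strings $P$, with squared length at most $2^k$. For $B=\sum_Pb_PP$ the identity follows by linearity, and $\|c(B)\|^2\le2^k\sum_Pb_P^2=\operatorname{tr}B^2$. ∎

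*Proof of Theorem 2(a).* For a unit vector $\psi$, put $c=c(|\psi\rangle\langle\psi|)$. By Lemma 2 and the definition of $\hat M_x$, we have $\|c\|\le1$ and $\langle\psi|\Delta_f|\psi\rangle=T(f,c)$.

Draw $f\in\{\pm1\}^d$ and a unit vector $\psi\in\mathbb C^d$ uniformly, independently of each other and of the data. Let $G$ be the event $\langle\psi|\Delta_f|\psi\rangle\ge\epsilon/2$. Lemma 1 applies to each value of $(f,\psi)$, so
$$\Pr[G]\le e^{-n\epsilon^2/(16m)}.\tag{A2}$$

Now fix data for which $\operatorname{dist}_{WC}(\hat{\mathsf M},\mathsf M)\ge\epsilon/2$. Let $f^*$ attain the maximum in (1), with top eigenvalue $\Lambda\ge\epsilon$ and unit eigenvector $v$. Since $-f^*$ also competes in (1), all eigenvalues of $\Delta_{f^*}$ are at least $-\Lambda$. Thus
$$\langle\psi|\Delta_{f^*}|\psi\rangle\ge\Lambda\big(2|\langle v|\psi\rangle|^2-1\big),$$
and $G$ occurs whenever $f=f^*$ and $|\langle v|\psi\rangle|^2\ge3/4$.

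Generate $\psi$ by normalizing a standard complex Gaussian vector. In an orthonormal basis starting with $v$, the squared moduli $E_1,\dots,E_d$ of its coordinates are independent exponential variables of mean one. Hence
$$\Pr\big[|\langle v|\psi\rangle|^2\ge\tfrac34\big]=\Pr[E_1\ge3(E_2+\dots+E_d)]=\mathbb Ee^{-3(E_2+\dots+E_d)}=4^{-(d-1)}.$$
Given such data, $G$ therefore has probability at least $2^{-d}4^{-(d-1)}\ge8^{-d}$. Comparing with (A2),
$$\Pr\big[\operatorname{dist}_{WC}(\hat{\mathsf M},\mathsf M)\ge\epsilon/2\big]\le8^de^{-n\epsilon^2/(16m)}\le e^{-L}=\delta\big/\tbinom Nk.$$
A union bound over $A$ and (3) complete the proof. ∎

*Remark 2.* Estimating $M_{x,y}$ by $\langle y|\hat M_x|y\rangle$ improves Theorem 1 for QDOT to $O(k4^k\log N/\epsilon^2)$. On one qubit, $c=c(|y\rangle\langle y|)$ is a permutation of $(\frac23,-\frac13,\frac16,\frac16,\frac16,\frac16)$. On $k$ qubits we therefore have $\|c\|_\infty=\|c\|^2=(2/3)^k$. The variables $Z_i'=(3/2)^kZ_i$ satisfy $|Z_i'|\le1$ and $\mathbb EZ_i'^2\le4^{-k}$, and $T=\frac{4^k}n\sum_i(Z'_i-\mathbb EZ'_i)$. The proof of Lemma 1 then applies with $4^k$ in place of $m$.

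### 3. Sample complexity of reconstruction in the average-case distance

*Proof of Theorem 2(b).* The formula $\|H\|_*^2=\operatorname{tr}H^2+(\operatorname{tr}H)^2$ defines a Euclidean norm on Hermitian operators. Put $r=\sqrt{5^k+1}$. Each tensor factor of $D_y$ has eigenvalues $2/3$ and $-1/3$, so
$$\|mD_y\|_*^2=20^k+4^k=d^2r^2.$$

The tuple $\hat{\mathsf M}$ is an average of $n$ independent, identically distributed tuples, each with a single nonzero entry of the form $mD_y$. Its mean is $\mathsf M$: by (A1) and Lemma 2, $\mathbb E\operatorname{tr}(B\hat M_x)=\operatorname{tr}(BM_x)$ for every Hermitian $B$. Variances add, so $\sum_x\mathbb E\|\Delta_x\|_*^2\le d^2r^2/n$. For $g=\operatorname{dist}_{AV}(\hat{\mathsf M},\mathsf M)$, the Cauchy–Schwarz inequality gives $\mathbb Eg\le\frac r2\sqrt{d/n}$.

Changing the record of one circuit changes $g$ by at most $r/n$. By bounded differences with $s=r\sqrt{L/(2n)}$, except with probability $e^{-L}$,
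$$2g\le\frac r{\sqrt n}\big(\sqrt d+\sqrt{2L}\big)\le r\sqrt{\frac{3(d+L)}n}\le\epsilon.$$
A union bound over $A$ and (3) complete the proof. ∎

## Appendix B: Lower bound for the average-case distance

This appendix proves Proposition 1 and is not needed for either theorem. We hide independent signs in the detector, show that none of them can be guessed reliably, and convert the wrong guesses into average-case error.

*Proof of Proposition 1.* Write an outcome on $A$ as $x=(u,b)$, with $u\in\{0,1\}^{k-1}$ and $b=\pm1$. For a Pauli string $P$ with $|P|$ non-identity factors, put $a_P=3^{|P|/2}$. Then
$$\sum_Pa_P^2=10^k,\qquad\sum_Pa_P=(1+3\sqrt3)^k\le(3\sqrt5)^k,\qquad\frac1m\sum_y\langle y|P|y\rangle^2=a_P^{-2}.$$
Let $\eta=32\epsilon\,5^{-k/2}$. For independent uniform signs $z_{u,P}$, define
$$M^z_{(u,b)}=\frac1d\Big(I+b\,\eta\sum_Pa_Pz_{u,P}P\Big).$$
These operators sum to $I$. Each is at least $I/(2d)$, because $\eta\sum_Pa_P\le32\epsilon\,3^k\le1/2$. Let the detector be $\mathsf M^z$ on $A$, tensored with the ideal measurement on $\bar A$. Its reduction to $A$ is $\mathsf M^z$, and the data on $\bar A$ are independent of $z$ and of the data on $A$.

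Flipping one sign $z_{u,P}$ changes two outcome probabilities on input $y$, each by $2\eta a_P|\langle y|P|y\rangle|/d$. The two distributions of a single circuit's record therefore satisfy
$$\chi^2\le\frac1m\sum_y2\cdot2d\cdot\frac{4\eta^2a_P^2\langle y|P|y\rangle^2}{d^2}=\frac{16\eta^2}d=\frac{2^{14}\epsilon^2}{10^k}\le\frac1{8n}.$$
Their $n$-fold products are within total variation distance $1/4$. Conditioning on the other signs, we see that every guess of $z_{u,P}$ is wrong with probability at least $3/8$.

Given an estimate $\tilde{\mathsf M}$ and an outcome $x=(u,b)$, guess $z_{u,P}$ as the sign of $b\operatorname{tr}[P(\tilde M_x-I/d)]$, breaking ties arbitrarily. For the true effect this quantity equals $\eta a_Pz_{u,P}$. A wrong guess thus forces $|\operatorname{tr}[P(\tilde M_x-M^z_x)]|\ge\eta a_P$. Put
$$W_x=10^{-k}\sum_{P:\ \text{guess wrong}}a_P^2\in[0,1],\qquad W=\frac1d\sum_xW_x,$$
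so that $\mathbb EW\ge3/8$. Expanding in Pauli strings,
$$\operatorname{tr}\big[(\tilde M_x-M_x^z)^2\big]=\frac1d\sum_P\big(\operatorname{tr}[P(\tilde M_x-M_x^z)]\big)^2\ge\eta^25^kW_x\ge(32\epsilon W_x)^2.$$
By (2), $\operatorname{dist}_{AV}(\tilde{\mathsf M},\mathsf M^z)\ge16\epsilon W$. Since $W\le1$,
$$\Pr\Big[W>\frac1{16}\Big]\ge\frac{3/8-1/16}{1-1/16}=\frac13.$$
So the error exceeds $\epsilon$ with probability at least $1/3$ on average over $z$, and hence for some fixed $z$. ∎
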